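\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Directional sequential optimality conditions of second and higher order for nonlinear programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Second-order sequential optimality conditions hold at local minimizers without constraint qualifications (CQs), but they control the Hessian of the Lagrangian only on a perturbed subspace. We observe that even the strong condition $\tilde S$-SAKKT2 of Li, Yamakawa, Fukuda and Yamashita selects the same points as the older AKKT2. We then prove a strictly stronger necessary condition, again without CQs. At a local minimizer that is a Karush-Kuhn-Tucker (KKT) point, every critical direction has an approximate KKT sequence with asymptotically nonnegative curvature in that direction. The errors are not scaled by the multipliers, which may diverge. At any other local minimizer at least one critical direction has such a sequence, and there may be only one. Under an error bound, the new condition characterizes minimality up to second order. The result for KKT points extends to derivatives of every order.
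\end{abstract}

\section{Introduction}

Necessary optimality conditions are the basic tool for recognizing candidate solutions of nonlinear programming (NLP) problems. Li, Yamakawa, Fukuda and Yamashita~\cite{LYFY} ask two things of such a condition. It should be \emph{genuine}, that is, valid at every local minimizer, and it should be \emph{tight}, that is, valid at few other points. The Karush-Kuhn-Tucker (KKT) conditions are not genuine, since they need a constraint qualification (CQ). The classical second-order conditions need a CQ even when the minimizer is known to be a KKT point. Their Fritz John versions, including the refined ones of Arutyunov~\cite{Aru}, are genuine, but they can hold regardless of the objective function.

Sequential conditions avoid CQs by working at nearby points. The approximate KKT (AKKT) conditions were studied by Andreani, Haeser and Mart\'inez~\cite{AHM}, and their second-order version AKKT2 was introduced in~\cite{AHRS}. Later refinements include CAKKT2~\cite{Hae}, which adds complementarity, and AL-AKKT2~\cite{AHPSS}, which models the iterates of an augmented Lagrangian method. They lead to the weak second-order condition, which concerns only the lineality space of the critical cone; see~\cite{AHRoS} for recent results. Directional versions of first-order sequential conditions are developed in~\cite{BM}.

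To reach more of the critical cone, Fischer, Haeser and Silveira~\cite{FHS} proposed a strong condition, $\tilde C$-SAKKT2, and proved its necessity under a constant rank assumption. The main theorem of~\cite{LYFY} removes that assumption and enlarges the set of directions, giving the condition $\tilde S$-SAKKT2. However, both strong conditions hold at exactly the same points as AKKT2 (Proposition~\ref{prop:same}). For instance, they accept the origin in the problem of minimizing $-x^2$ over $x\ge0$.

We propose a directional condition, D-SAKKT2, in which the sequence may depend on the critical direction. Our results are the following.
\begin{itemize}
\item D-SAKKT2 is strictly stronger than $\tilde S$-SAKKT2, and it holds at every local minimizer of a problem with $C^2$ data (Theorem~\ref{thm:main}). At KKT points it covers the whole critical cone. Its errors are unscaled, and it rejects points that pass the Fritz John second-order tests.
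\item Under an error bound it is equivalent to minimality up to second order. Three counterexamples show that the restrictions in its definition cannot be removed.
\item The result for KKT points has an analogue of every order, also without CQs (Theorem~\ref{thm:high}).
\end{itemize}
The usual penalty argument cannot produce the directional sequences. It yields AKKT2 sequences, and Example~\ref{ex:separate} has a critical direction for which no AKKT2 sequence works. We instead follow a differential equation out of the minimizer and stop it at a suitable time.

Section~2 recalls and compares the known conditions. Section~3 defines D-SAKKT2 and proves its necessity, and Section~4 studies its tightness. Section~5 treats higher orders, and Section~6 contains final remarks.

\section{Existing optimality conditions}

Norms are Euclidean, $\mathbb I$ is the identity matrix, and $\B(x,r)$ is a closed ball. An inequality containing $\eps_k$ is meant to hold for some sequence $\eps_k\searrow0$. We consider
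\begin{equation}\tag{NLP}\label{NLP}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad h(x)=0,\quad g(x)\le0,
\end{equation}
where $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $g\colon\R^n\to\R^m$ are of class $C^2$. The feasible set is $\F$, the point $\bar x$ is always feasible, and $A(\bar x):=\{i\mid g_i(\bar x)=0\}$. Put
\[
c:=(h,g),\qquad c^+:=(h,\max\{0,g\}),\qquad \theta(x):=\|c^+(x)\|.
\]
Multipliers are written $\lambda=(\mu,\omega)\in\Lambda:=\R^p\times[0,\infty)^m$, and the Lagrangian is $L(x,\lambda):=f(x)+\lambda^\top c(x)$. With $\Lambda_R:=\Lambda\cap\B(0,R)$ we have
\begin{equation}\label{eq:max}
\max_{\nu\in\Lambda_R}L(x,\nu)=f(x)+R\,\theta(x).
\end{equation}
A KKT multiplier at $\bar x$ is a $\lambda\in\Lambda$ with $\nabla_xL(\bar x,\lambda)=0$ and $\omega^\top g(\bar x)=0$. If one exists, $\bar x$ is a KKT point. The critical cone is
\[
C(\bar x):=\{d\mid \nabla f(\bar x)^\top d\le0,\ \nabla h_j(\bar x)^\top d=0\ \forall j,\ \nabla g_i(\bar x)^\top d\le0\ \forall i\in A(\bar x)\}.
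\]

\begin{definition}
A sequence $\{(x^k,\lambda^k)\}\subseteq\R^n\times\Lambda$ is an \emph{AKKT sequence} at $\bar x$ if $x^k\to\bar x$, $\nabla_xL(x^k,\lambda^k)\to0$ and $\min\{\omega^k,-g(x^k)\}\to0$. It is \emph{complementary} if also $\sum_l|\lambda^k_lc_l(x^k)|\to0$.
\end{definition}

Given such a sequence, define
\begin{align*}
\tilde S_k&:=\{d\mid\nabla h_j(x^k)^\top d=0\ \forall j,\ \ \nabla g_i(x^k)^\top d=0\ \forall i\in A(\bar x)\text{ with }\omega_i^k>0\},\\
\tilde C_k&:=\{d\in\tilde S_k\mid\nabla g_i(x^k)^\top d\le0\ \forall i\in A(\bar x)\},\\
S_k&:=\{d\in\tilde S_k\mid\nabla g_i(x^k)^\top d=0\ \forall i\in A(\bar x)\}.
\end{align*}

\begin{definition}
The point $\bar x$ satisfies AKKT2, $\tilde C$-SAKKT2 or $\tilde S$-SAKKT2 if some AKKT sequence at $\bar x$ satisfies
\[
d^\top\nabla^2_{xx}L(x^k,\lambda^k)d\ge-\eps_k\|d\|^2
\]
for all $d$ in $S_k$, $\tilde C_k$ or $\tilde S_k$, respectively.
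\end{definition}

The result that we improve is the following.

\begin{proposition}[{\cite[Theorem 3.4]{LYFY}}]\label{prop:source}
Every local minimizer of \eqref{NLP} satisfies $\tilde S$-SAKKT2.
\end{proposition}

These requirements can differ for a fixed sequence~\cite[Example 3.3]{LYFY}. As conditions on the point $\bar x$, they coincide.

\begin{proposition}\label{prop:same}
AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 are equivalent.
\end{proposition}
\begin{proof}
Since $S_k\subseteq\tilde C_k\subseteq\tilde S_k$, it suffices to derive $\tilde S$-SAKKT2 from AKKT2. In an AKKT2 sequence, add $1/k$ to $\omega^k_i$ for every $i\in A(\bar x)$. The gradient and Hessian of $L$ change by $O(1/k)$, and $|\min\{\omega_i^k,-g_i(x^k)\}|\le|g_i(x^k)|\to0$ for these $i$. For the new sequence, $\tilde S_k=S_k$.
\end{proof}

\section{Directional second-order sequential optimality conditions}

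The new condition uses two kinds of sequences. The first kind is of a familiar type. It combines the subspace $\tilde S_k$ of~\cite{LYFY}, complementarity as in~\cite{Hae}, and multipliers of penalty form as in~\cite{AHPSS}. The second kind carries the new information.

\begin{definition}\label{def:seq}
Let $\{(x^k,\lambda^k)\}$ be a complementary AKKT sequence at $\bar x$.
\begin{enumerate}
\item[(i)] It is a \emph{penalty sequence} if, for some $\rho_k\to\infty$, we have $\lambda^k=\rho_kc^+(x^k)$ and
\begin{equation}\label{eq:pen}
\nabla^2_{xx}L(x^k,\lambda^k)+\rho_k\sum_{l\in I_k}\nabla c_l(x^k)\nabla c_l(x^k)^\top\succeq-\eps_k\mathbb I,
\end{equation}
where $I_k$ indexes all equalities and the inequalities with $\omega_i^k>0$.
\item[(ii)] For a unit vector $d$, it is a \emph{$d$-sequence} if there are $d^k\to d$ with
\begin{equation}\label{eq:dseq}
(d^k)^\top\nabla^2_{xx}L(x^k,\lambda^k)\,d^k\ge-\eps_k.
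\end{equation}
A $d$-sequence is \emph{radial} if, moreover, $x^k\ne\bar x$,
\begin{equation}\label{eq:radial}
\frac{x^k-\bar x}{\|x^k-\bar x\|}\to d\qquad\text{and}\qquad\nabla_xL(x^k,\lambda^k)^\top d\ge-\eps_k\|x^k-\bar x\|.
\end{equation}
\end{enumerate}
\end{definition}

The inequality in \eqref{eq:radial} is a difference-quotient counterpart of \eqref{eq:dseq}. It is useful when the multipliers diverge, because a small change of $d^k$ may then have a large effect in \eqref{eq:dseq}.

\begin{definition}\label{def:D}
The point $\bar x$ satisfies the \emph{directional strong second-order AKKT (D-SAKKT2)} conditions if it has a penalty sequence and the following hold.
\begin{enumerate}
\item[(a)] If $\bar x$ is a KKT point, every unit vector $d\in C(\bar x)$ has a radial $d$-sequence. Its multipliers can be chosen bounded if those of the penalty sequence are bounded.
\item[(b)] If $\bar x$ is not a KKT point, some unit vector $d\in C(\bar x)$ has a $d$-sequence.
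\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:stronger}
D-SAKKT2 implies $\tilde S$-SAKKT2.
\end{theorem}
\begin{proof}
In a penalty sequence, for large $k$, $\omega^k_i>0$ only if $i\in A(\bar x)$. Hence the sum in \eqref{eq:pen} vanishes on $\tilde S_k$.
\end{proof}

The converse fails, however the sequences are chosen.

\begin{example}\label{ex:strict}
Minimize $-x_1^2$ subject to $x_2^3=0$ and $-x_1\le0$, and let $\bar x=0$. The choice $x^k=(-k^{-2},0)$, $\rho_k=k$ gives a penalty sequence, the matrix in \eqref{eq:pen} being $\operatorname{diag}(k-2,0)$. So $\tilde S$-SAKKT2 holds. The Fritz John second-order conditions hold too, because $x_2^3$ has zero gradient and Hessian at $\bar x$.

On the other hand, $\bar x$ is a KKT point and $d=(1,0)$ is critical. Whenever $x^k/\|x^k\|\to d$, we have
\[
\nabla_xL(x^k,\lambda^k)^\top d=-2x_1^k-\omega^k\le-\|x^k\|
\]
for large $k$. Thus D-SAKKT2 fails. Deleting $x_2$ and the equality gives the same separation from $\tilde S$-SAKKT2 with a single linear constraint.
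\end{example}

The necessity proof uses a regularized saddle point problem. In this section it will be a variant of the stabilized sequential quadratic programming subproblem of Wright~\cite{Wri}.

\begin{lemma}\label{lem:saddle}
Let $M(z,v,\lambda)$ be a $C^1$ function on $\R^N\times\R^n\times\R^{p+m}$ that is affine in $v$ and affine in $\lambda$, separately. Write $G(z,\lambda):=\nabla_vM(z,v,\lambda)$. Let $d\in\R^n$ and $R,\tau,\delta>0$. Then there are continuous maps $v(z)\in\R^n$, $\lambda(z)\in\Lambda_R$ and a $C^1$ function $\Psi$ such that, for all $z$ and all $\nu\in\Lambda_R$,
\begin{align}
G(z,\lambda(z))&=\tau(d-v(z)),\label{eq:s1}\\
\Psi(z)&\le M(z,d,\lambda(z))-\tfrac\tau2\|v(z)-d\|^2,\label{eq:s2}\\
\Psi(z)+\delta&\ge M(z,v(z),\nu)+\tfrac\tau2\|v(z)-d\|^2,\label{eq:s3}\\
\nabla\Psi(z)&=\nabla_zM(z,v(z),\lambda(z)).\label{eq:s4}
\end{align}
\end{lemma}
\begin{proof}
The components of $G$ are differences of values of $M$, so $G$ is $C^1$ and affine in $\lambda$. Define
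\begin{align*}
H(z,v,\lambda)&:=M(z,v,\lambda)+\tfrac\tau2\|v-d\|^2-\delta\|\lambda\|^2/R^2,\\
\Phi(z,\lambda)&:=M(z,d,\lambda)-\tfrac1{2\tau}\|G(z,\lambda)\|^2-\delta\|\lambda\|^2/R^2.
\end{align*}
The strictly concave function $\Phi(z,\cdot)$ has a unique maximizer $\lambda(z)$ on the compact convex set $\Lambda_R$, and so $\lambda(z)$ is continuous. Let $\Psi(z)$ be the maximum, and define $v(z)$ by \eqref{eq:s1}. Then \eqref{eq:s2} holds. By Danskin's theorem, $\Psi$ is $C^1$ with $\nabla\Psi(z)=\nabla_z\Phi(z,\lambda(z))$. The difference
\[
H(z,v,\lambda)-\Phi(z,\lambda)=\tfrac1{2\tau}\|G(z,\lambda)+\tau(v-d)\|^2
\]
vanishes together with its gradient at $(z,v(z),\lambda(z))$. This gives \eqref{eq:s4}. It also shows that $\lambda(z)$ satisfies the first-order condition for maximizing the concave function $H(z,v(z),\cdot)$ on $\Lambda_R$. Hence $H(z,v(z),\nu)\le\Psi(z)$, which implies \eqref{eq:s3}.
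\end{proof}

We now prove the main result. Compared with Proposition~\ref{prop:source}, its hypothesis is weaker and its conclusion is strictly stronger.

\begin{theorem}\label{thm:main}
Every local minimizer of \eqref{NLP} satisfies D-SAKKT2. More generally, D-SAKKT2 holds at $\bar x$ whenever
\begin{equation}\label{eq:min2}
f(x)\ge f(\bar x)-o(\|x-\bar x\|^2)\qquad\text{as }x\to\bar x,\ x\in\F.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a strict minimizer.}
We may assume $\bar x=0$ and $f(0)=0$. Inactive constraints stay inactive near $0$, so we assign them zero multipliers and delete them. Then $c(0)=0$, and $\min\{\omega^k,-g(x^k)\}\to0$ is automatic when $x^k\to0$. Moreover,
\begin{equation}\label{eq:crit}
d\in C(0)\iff\nabla_xL(0,\nu)^\top d\le0\ \text{ for all }\nu\in\Lambda.
\end{equation}

By \eqref{eq:min2}, there are a ball $B:=\B(0,r_0)$ and a continuous nondecreasing function $\alpha\colon[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, with $f(x)\ge-\alpha(\|x\|)\|x\|^2$ on $\F\cap B$. We use a standard smooth majorant,
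\[
\varphi(x):=\int_0^{3\|x\|}(3\|x\|-s)\,\alpha(s)\,ds\ \ge\ 2\alpha(\|x\|)\|x\|^2.
\]
It is $C^2$, with $\nabla\varphi(x)=o(\|x\|)$ and $\nabla^2\varphi(x)=o(1)$. Replacing $f$ by $f+\varphi$ therefore changes none of the properties in Definitions~\ref{def:seq} and~\ref{def:D}. So we may assume
\begin{equation}\label{eq:strict}
f(x)>0\qquad\text{for all }x\in\F\cap B,\ x\ne0.
\end{equation}
If $K\subseteq B\setminus\{0\}$ is compact, then $\theta$ is bounded away from zero on $K\cap\{f\le0\}$. Consequently,
\begin{equation}\label{eq:wall}
\min_K\,(f+R\theta)>0\qquad\text{for all sufficiently large }R.
\end{equation}
Call the problem \emph{exact} if $f+R_0\theta\ge0$ on $B$ for some $R_0\ge0$. In that case \eqref{eq:wall} holds for every $R>R_0$, whatever $K$ is.

\medskip\noindent
\emph{Step 2: a penalty sequence whose multipliers are bounded only if the problem is exact.}
Let $F_k:=f+\frac{\rho_k}2\theta^2$, with $\rho_k$ chosen as follows. If the problem is exact, take $\rho_k:=k$. Otherwise let $z^k$ minimize $f+k\theta$ on $B$. The minimum is negative, so $\theta(z^k)>0$, and we take $\rho_k:=k/\theta(z^k)\to\infty$. Since
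\[
F_k=f+k\theta+\frac{(\rho_k\theta-k)^2}{2\rho_k}-\frac{k^2}{2\rho_k},
\]
every minimizer of $F_k$ on $B$ then satisfies $\rho_k\theta=k$.

The set $Z:=\bigcup_i\{x\mid g_i(x)=0,\ \nabla g_i(x)\ne0\}$ is a finite union of hypersurfaces, and $\nabla F_k$ is locally Lipschitz. Hence $\nabla F_k(Z)$ has measure zero. Choose $a^k\notin\nabla F_k(Z)$ with $\|a^k\|\le1/k$, let $x^k$ minimize $F_k(x)-(a^k)^\top x$ on $B$, and put $\lambda^k:=\rho_kc^+(x^k)$. For fixed $k$, these minimizers approach the minimizers of $F_k$ as $a^k\to0$. So, if the problem is not exact, we can arrange that $\|\lambda^k\|=\rho_k\theta(x^k)\ge k-1$.

Comparison with the origin gives $F_k(x^k)\le r_0/k$. Thus every accumulation point of $\{x^k\}$ is feasible with $f\le0$, and $x^k\to0$ by \eqref{eq:strict}. The same bound gives $\sum_l|\lambda_l^kc_l(x^k)|=\rho_k\theta(x^k)^2\to0$. For large $k$, the point $x^k$ is interior to $B$, so
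\[
\nabla_xL(x^k,\lambda^k)=\nabla F_k(x^k)=a^k\to0.
\]
In particular $x^k\notin Z$. If $g_i(x^k)=0$, then $\nabla g_i(x^k)=0$ and $\max\{0,g_i(x)\}^2=O(\|x-x^k\|^4)$. All other terms of $F_k$ are $C^2$ near $x^k$, and their Hessians add up to the matrix in \eqref{eq:pen}. By minimality, this matrix is positive semidefinite.

\medskip\noindent
\emph{Step 3: a stopped trajectory.}
Fix a unit vector $d\in C(0)$. Let $\gamma:=1/k$ and $r:=\gamma^3$, with $k$ so large that $\gamma<1/8$, $r\le r_0$ and $|f|\le\gamma/4$ on $\B(0,r)$. Take any $R=R_k>0$ for which \eqref{eq:wall} holds on the sphere $\|x\|=r$. Then take $\delta\in(0,\gamma^3]$ with
\begin{equation}\label{eq:sphere}
f(x)+R\theta(x)>2\delta/\gamma\qquad\text{whenever }\|x\|=r.
\end{equation}
Apply Lemma~\ref{lem:saddle} with $z=x$, $\tau=\gamma^2$ and
\[
M(x,v,\lambda):=\gamma L(x,\lambda)+\nabla_xL(x,\lambda)^\top v.
\]
By \eqref{eq:s2} and \eqref{eq:crit}, $\Psi(0)\le0$. By Peano's theorem, the problem
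\[
\dot x=v(x),\qquad x(0)=0
\]
has a maximal forward solution. Up to the first time at which $\Psi(x(t))=\delta$, inequality \eqref{eq:s3} gives
\begin{equation}\label{eq:flow}
\gamma L(x,\nu)+\nabla_xL(x,\nu)^\top\dot x+\tfrac{\gamma^2}2\|\dot x-d\|^2\le2\delta\qquad\text{for all }\nu\in\Lambda_R.
\end{equation}
Dropping the square, multiplying by $e^{\gamma t}$ and integrating, we get
\begin{equation}\label{eq:value}
\gamma L(x(t),\nu)\le2\delta(1-e^{-\gamma t})\le2\delta\min\{1,t\}\qquad\text{for all }\nu\in\Lambda_R.
\end{equation}
By \eqref{eq:max} and \eqref{eq:sphere}, $\|x(t)\|<r$ during this time.

Suppose that $\Psi(x(t))$ never equals $\delta$. The solution is then bounded, so it exists for all $t\ge0$. Integrating \eqref{eq:flow} with $\nu=0$, and using $\|\dot x-d\|^2\ge1-2d^\top\dot x$, yields
\[
-\tfrac{\gamma^2}4t+f(x(t))+\tfrac{\gamma^2}2\bigl(t-2d^\top x(t)\bigr)\le2\delta t.
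\]
Dividing by $t$ and letting $t\to\infty$ gives $\gamma^2/4\le2\delta\le2\gamma^3$, contrary to $\gamma<1/8$.

So there is a first time $T_k>0$ with $\Psi(x(T_k))=\delta$. Put
\[
y^k:=x(T_k),\qquad v^k:=v(y^k),\qquad\nu^k:=\lambda(y^k).
\]
From \eqref{eq:s1} and \eqref{eq:s2} we obtain
\begin{equation}\label{eq:hit}
\nabla_xL(y^k,\nu^k)=\gamma^2(d-v^k),\qquad\delta\le\gamma L(y^k,\nu^k)+\tfrac{\gamma^2}2\bigl(1-\|v^k\|^2\bigr).
\end{equation}
As the level $\delta$ is reached from below, $\nabla\Psi(y^k)^\top v^k\ge0$. By \eqref{eq:s4}, this means
\begin{equation}\label{eq:curv}
(v^k)^\top\nabla^2_{xx}L(y^k,\nu^k)v^k\ge-\gamma^3(d-v^k)^\top v^k\ge-\gamma^3\|v^k\|.
\end{equation}

We claim that $\{(y^k,\nu^k)\}$ is a complementary AKKT sequence. Clearly $y^k\to0$. Relations \eqref{eq:value} and \eqref{eq:hit} give $\|v^k\|^2\le1+2\delta/\gamma^2\le4$, so $\|\nabla_xL(y^k,\nu^k)\|\le3\gamma^2$. By \eqref{eq:hit}, the sum of all products $\nu^k_lc_l(y^k)$ is at least $-\gamma/2-f(y^k)$. The sum of the positive ones is at most $2\gamma^2-f(y^k)$, by \eqref{eq:value} applied to $\nu^k$ with its other entries replaced by zero. Both bounds tend to zero, which proves the claim.

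\medskip\noindent
\emph{Step 4: the KKT case.}
Let $\bar\lambda$ be a KKT multiplier, and take $R_k\ge\|\bar\lambda\|$ in Step~3. If the multipliers of Step~2 are bounded, the problem is exact and we take $R_k$ constant. Then $\{\nu^k\}$ is bounded, as required.

On $\B(0,r)$, both $L(\cdot,\bar\lambda)$ and $\nabla_xL(\cdot,\bar\lambda)$ are $O(\gamma^3)$. So \eqref{eq:flow} with $\nu=\bar\lambda$ gives
\[
\|\dot x-d\|^2\le\kappa\gamma\,(1+\|\dot x-d\|)\qquad\text{on }[0,T_k],
\]
with $\kappa$ independent of $k$. Hence $e_k:=\max_{[0,T_k]}\|\dot x-d\|\to0$. In particular $v^k\to d$, and \eqref{eq:curv} gives \eqref{eq:dseq} with $d^k=v^k$.

Also $\|y^k-T_kd\|\le e_kT_k$. Thus $y^k\ne0$ for large $k$, $y^k/\|y^k\|\to d$ and $T_k\to0$. Once $T_k\le1/2$, relations \eqref{eq:value} and \eqref{eq:hit} give $\|v^k\|\le1$, and so
\[
\nabla_xL(y^k,\nu^k)^\top d=\gamma^2(1-d^\top v^k)\ge0.
\]
The sequence is radial, and (a) is proved.

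\medskip\noindent
\emph{Step 5: the non-KKT case.}
By Farkas' lemma, $C(0)$ contains a unit vector $d$. Carry out Step~3 with $R_k\ge k$. If a subsequence of $\{v^k\}$ converges to $d$, then \eqref{eq:curv} gives a $d$-sequence. Otherwise $\|v^k-d\|\ge a>0$ for large $k$. For each fixed $\nu\in\Lambda$ we have $L(y^k,\nu)=O(\gamma^3)$, so \eqref{eq:flow} gives
\begin{equation}\label{eq:desc}
\nabla_xL(y^k,\nu)^\top v^k\le-a^2\gamma^2/4\qquad\text{for large }k.
\end{equation}
The case $\nu=0$ shows that $\|v^k\|\ge b\gamma^2$ for some $b>0$. Along a subsequence, $d^k:=v^k/\|v^k\|$ converges to a unit vector $\bar d$. By \eqref{eq:desc} and \eqref{eq:crit}, $\bar d\in C(0)$. Finally, \eqref{eq:curv} gives $(d^k)^\top\nabla^2_{xx}L(y^k,\nu^k)d^k\ge-\gamma/b\to0$. This proves (b).
\end{proof}

Flows whose velocity satisfies $\nabla g_i(x)^\top\dot x+\gamma g_i(x)\le0$ are known as first-order methods~\cite{AC,MJ}. Step~3 uses a relaxed flow of this kind for another purpose. The derivative of the subproblem value $\Psi$ along the flow is, up to a small term, the curvature of the Lagrangian, and local minimality forces $\Psi$ to increase somewhere.

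\section{Tightness of the D-SAKKT2 conditions}

We first show that Theorem~\ref{thm:main} has a converse under a weak CQ. We then rule out several natural strengthenings of Definition~\ref{def:D}.

\subsection{Problems with an error bound}

The \emph{error bound} holds at $\bar x$ if $\operatorname{dist}(x,\F)\le\kappa\theta(x)$ for some $\kappa>0$ and all $x$ near $\bar x$. It follows from the Mangasarian-Fromovitz CQ (MFCQ), and also from the constant rank CQ.

\begin{theorem}\label{thm:eb}
If the error bound holds at $\bar x$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\bar x$ satisfies D-SAKKT2.
\item[(ii)] $\bar x$ is a KKT point, and for each $d\in C(\bar x)$ there is a KKT multiplier $\lambda$ with $d^\top\nabla^2_{xx}L(\bar x,\lambda)d\ge0$.
\item[(iii)] $\bar x$ satisfies \eqref{eq:min2}.
\end{enumerate}
\end{theorem}

The relation between (ii) and (iii) is known~\cite{BS,GYZ}, and so is the boundedness of penalty multipliers under an error bound~\cite{AHPS}. The new part is the equivalence with~(i). By Example~\ref{ex:strict}, it is false for $\tilde S$-SAKKT2.

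\begin{proof}
(i)$\Rightarrow$(ii). Let $\{(x^k,\lambda^k)\}$ be the penalty sequence, let $\theta_k:=\theta(x^k)$, and let $z^k$ be a point of $\F$ nearest to $x^k$. Since $(\lambda^k)^\top c(z^k)\le0$, Taylor's formula gives
\begin{align*}
\|\lambda^k\|\theta_k&=(\lambda^k)^\top c(x^k)\le(\lambda^k)^\top\bigl(c(x^k)-c(z^k)\bigr)\\
&\le\kappa\theta_k\|\nabla_xL(x^k,\lambda^k)-\nabla f(x^k)\|+\|\lambda^k\|\,O(\theta_k^2).
\end{align*}
As $\theta_k\to0$, and $\lambda^k=0$ when $\theta_k=0$, the multipliers are bounded. Any accumulation point of the multipliers of an AKKT sequence is a KKT multiplier, so $\bar x$ is a KKT point. By Definition~\ref{def:D}(a), each unit $d\in C(\bar x)$ has a $d$-sequence with bounded multipliers. Passing to a limit in \eqref{eq:dseq} gives (ii).

(ii)$\Rightarrow$(iii). If (iii) fails, there are $a>0$ and feasible $x^k\to\bar x$ with $f(x^k)\le f(\bar x)-at_k^2$, where $t_k:=\|x^k-\bar x\|>0$. We may assume $(x^k-\bar x)/t_k\to d$, and then $d\in C(\bar x)$. With $\lambda$ from (ii), $f(x^k)\ge L(x^k,\lambda)\ge f(\bar x)-o(t_k^2)$, a contradiction.

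(iii)$\Rightarrow$(i) is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Strengthenings that are not necessary conditions}

The sequence must be allowed to depend on $d$. Under MFCQ the multipliers of an AKKT sequence are bounded, so one sequence serving every $d$ would give one KKT multiplier whose Hessian is nonnegative on all of $C(\bar x)$. Such a multiplier need not exist at a local minimizer~\cite{Ani}.

The next three examples are built from the heat operator. The first shows that $d^k$ cannot be replaced by $d$ in \eqref{eq:dseq}.

\begin{example}
Minimize $-s$ over $(t,s)\in\R^2$ subject to $t^2-2s=0$ and $t^3-6ts=0$. The origin is the only feasible point. It is a KKT point with $\mu=(-\frac12,0)$, and $d=(1,0)$ is critical. The operator $\partial_t^2+\partial_s$ annihilates both constraint functions, so $\partial_t^2L+\partial_sL=-1$ identically. Hence $d^\top\nabla^2_{xx}L\,d\to-1$ along every AKKT sequence.
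\end{example}

The other two examples use the polynomials
\[
P_0:=3s-4t^2,\qquad P_1:=t^2-2s,\qquad P_2:=-t^4+5t^2s-3s^2.
\]
With $\mathcal H:=\partial_t^2+2\partial_s$, we have
\begin{equation}\label{eq:heat}
\mathcal HP_0=\mathcal HP_1=-2,\qquad\mathcal HP_2=-2(t^2+s).
\end{equation}
The only solution of $P_0,P_1,P_2\le0$ is $t=s=0$. Indeed, the first two inequalities give $\frac12t^2\le s\le\frac43t^2$, and the concave function $-1+5u-3u^2$ is positive at $u=\frac12$ and at $u=\frac43$.

We next show that a $d$-sequence cannot be required to be an AKKT2 sequence as well. This is why Definition~\ref{def:D} has two kinds of sequences.

\begin{example}\label{ex:separate}
Let $x=(t,y)\in\R\times\R^2$ and $s=\|y\|^2$, and take $f=P_0$, $g_1=P_1$, $g_2=P_2$. The origin is a strict global minimizer. All gradients vanish there, so it is a KKT point and $d=(1,0,0)$ is critical.

Take any AKKT sequence, with $x^k=(t_k,y^k)$, and any $d^k\to d$. Let $e^k=(0,w^k)$ be a unit vector with $w^k\perp y^k$. Then $e^k\in S_k$, and the second derivative of $P_i(t,\|y\|^2)$ at $x^k$ along $e^k$ is $2\partial_sP_i$. The Hessians of $f$ and $g_1$ are constant, and that of $g_2$ is $O(\|x\|^2)$. So \eqref{eq:heat} gives, for large $k$,
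\[
(d^k)^\top\nabla^2_{xx}L(x^k,\lambda^k)d^k+(e^k)^\top\nabla^2_{xx}L(x^k,\lambda^k)e^k\le-1-\omega_1^k-\omega_2^k\|x^k\|^2\le-1.
\]
Thus no AKKT2 sequence is a $d$-sequence.
\end{example}

Finally, Definition~\ref{def:D}(b) cannot ask for more than one direction.

\begin{example}\label{ex:nonkkt}
Let $x=(t,y)\in\R^2$ and $s=\max\{0,y\}^3$, which is a $C^2$ function. Minimize $-y$ subject to $P_0,P_1,P_2\le0$. The feasible set is $\{t=0,\ y\le0\}$, so the origin is a global minimizer. The constraint gradients vanish there. Hence it is not a KKT point, and $C(0)=\{d\mid d_2\ge0\}$.

Along an AKKT sequence, omitting the index $k$, put $\Gamma:=\sum_{i=0}^2\omega_iP_i$ and $W:=\omega_0+\omega_1+\omega_2(t^2+s)$. Since $\partial_yL=-1+3\max\{0,y\}^2\partial_s\Gamma\to0$, we have $y>0$ eventually and $\partial_s\Gamma\to+\infty$. As $\partial_s\Gamma\le5W$, also $W\to\infty$. By \eqref{eq:heat} and $2|t|y^{3/2}\le t^2+s$,
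\begin{align*}
\partial_t^2L&=-2W-2\partial_s\Gamma\le-2W,\\
|\partial_t\partial_yL|&=30\,\omega_2|t|y^2\le15\sqrt y\,W,\\
\partial_y^2L&=6y\,\partial_s\Gamma-54\,\omega_2y^4\le30\,yW.
\end{align*}
If $d^k\to d$ and $d_1\neq0$, then $(d^k)^\top\nabla^2_{xx}L\,d^k\le(-2d_1^2+o(1))W\to-\infty$. So $(0,1)$ is the only unit vector in the half-plane $C(0)$ that has a $d$-sequence.
\end{example}

\section{Sequential optimality conditions of higher order}

The stopping argument is not tied to second derivatives. Let $q\ge2$, let $f,h,g$ be of class $C^q$, and let $\mathcal P$ be the space of polynomial arcs $\R\to\R^n$ of degree at most $q-1$.

\begin{definition}
A nonconstant arc $\xi\in\mathcal P$ with $\xi(0)=\bar x$ is \emph{$q$-critical} if there is a KKT multiplier $\bar\lambda$ at $\bar x$ such that, as $t\searrow0$,
\[
f(\xi(t))\le f(\bar x)+O(t^q),\qquad\theta(\xi(t))=O(t^q),\qquad L(\xi(t),\bar\lambda)=f(\bar x)+O(t^q).
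\]
\end{definition}

At a KKT point, the $2$-critical arcs are exactly the lines $\bar x+td$ with $0\ne d\in C(\bar x)$. Pointwise higher-order conditions of Fritz John type are classical~\cite{HK}. The following sequential condition keeps the coefficient of $f$ equal to one and needs no CQ.

\begin{theorem}\label{thm:high}
Let $\bar x$ be a local minimizer of \eqref{NLP}, and let $\xi$ be $q$-critical. Then there are $\xi^k\to\xi$ in $\mathcal P$ and $\lambda^k\in\Lambda$ such that $\{(\xi^k(0),\lambda^k)\}$ is an AKKT sequence at $\bar x$ and
\[
\frac{d^q}{dt^q}L(\xi^k(t),\lambda^k)\Big|_{t=0}\ge-\eps_k.
\]
Moreover, $\omega_i^k=0$ unless $g_i(\xi(t))=O(t^q)$.
\end{theorem}
\begin{proof}
Assume $\bar x=0$ and $f(0)=0$. Adding $\|x\|^{2q}$ to $f$ affects neither the $q$-criticality of $\xi$ nor the conclusion. So we may assume \eqref{eq:strict}, and hence \eqref{eq:wall}.

Let $J:=\{i\mid g_i(\xi(t))=O(t^q)\}\subseteq A(0)$. Each term of $L(\xi(t),\bar\lambda)$ is bounded above by $O(t^q)$, and their sum is $O(t^q)$. Thus $f(\xi(t))=O(t^q)$, and $\bar\omega_i=0$ for $i\notin J$. By Taylor's formula there is $a>0$ such that, for small $t>0$, we have $\|\xi(t)\|\ge at^{q-1}$ and $g_i(\xi(t))\le-at^{q-1}$ for $i\notin J$. So for all sufficiently small $\eps,T\in(0,1)$, the ball $K:=\B(\xi(T),\eps T^{q-1})$ satisfies
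\begin{equation}\label{eq:K}
K\subseteq B\setminus\{0\},\qquad g_i<0\text{ on }K\text{ for }i\notin J.
\end{equation}
Delete the inequalities outside $J$ from $L$ and $\Lambda$. Then $L(\xi(t),\nu)=O(t^q)$ for all $\nu\in\Lambda$, and \eqref{eq:max} remains valid on $K$.

For $z=(u_0,\dots,u_{q-2})\in(\R^n)^{q-1}$ and $v\in\R^n$, let $\pi_{z,v}\in\mathcal P$ be the arc whose derivatives of orders $0,\dots,q-1$ at $0$ are $u_0,\dots,u_{q-2},v$. Write $\xi=\pi_{\bar z,d}$, and set
\[
M(z,v,\lambda):=\frac{d^{q-1}}{dt^{q-1}}L(\pi_{z,v}(t),\lambda)\Big|_{t=0},\qquad X(z,v):=(u_1,\dots,u_{q-2},v).
\]
By the chain rule, $M$ meets the assumptions of Lemma~\ref{lem:saddle}, with $G(z,\lambda)=\nabla_xL(u_0,\lambda)$. Since the $(q-1)$-th derivative of $\pi_{z,v}$ is constant,
\begin{equation}\label{eq:total}
\nabla_zM(z,v,\lambda)^\top X(z,v)=\frac{d^q}{dt^q}L(\pi_{z,v}(t),\lambda)\Big|_{t=0}.
\end{equation}
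We also have $M(\bar z,d,\nu)=0$ for all $\nu$, and $M(\bar z,v,\bar\lambda)=0$ for all $v$.

Fix a small $\eps$. Choose $r\in(0,\eps]$ such that
\[
|M(z,v,\bar\lambda)|\le\tfrac{\eps^2}{16}(1+\|v-d\|)\qquad\text{for all }z\in\B(\bar z,r),\ v\in\R^n.
\]
Next choose $T$ such that \eqref{eq:K} holds and $T\|X\|<r$ on $\B(\bar z,r)\times\B(d,\eps)$. By \eqref{eq:wall}, there are $R>\|\bar\lambda\|$ and $\delta\in(0,\eps^2/16]$ with $f+R\theta>2\delta$ on $K$. Apply Lemma~\ref{lem:saddle} with $\tau=1$. By \eqref{eq:s2}, $\Psi(\bar z)\le0$.

If $z\in\B(\bar z,r)$ and $\Psi(z)\le\delta$, then \eqref{eq:s3} with $\nu=\bar\lambda$ shows that $e:=\|v(z)-d\|$ satisfies $8e^2\le\eps^2(3+e)$, and so $e\le\eps$. Take a maximal solution of $\dot z=X(z,v(z))$, $z(0)=\bar z$. As long as $t\le T$ and $\Psi$ has not exceeded $\delta$, it exists, stays in $\B(\bar z,r)$, and has $\|v(z(t))-d\|\le\eps$.

Suppose that $\Psi(z(t))<\delta$ on all of $[0,T]$. The curve $x(t):=u_0(t)$ has the same derivatives as $\xi$ at $0$ up to order $q-2$, and $x^{(q-1)}(t)=v(z(t))$. Hence $x(T)\in K$. For $\nu\in\Lambda_R$, the derivatives of $L(x(t),\nu)$ of orders $0,\dots,q-2$ vanish at $0$. Its derivative of order $q-1$ is $M(z(t),v(z(t)),\nu)$, which is at most $2\delta$ by \eqref{eq:s3}. So $L(x(T),\nu)\le2\delta$. By \eqref{eq:max}, this contradicts the choice of $R$ and $\delta$.

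Thus $\Psi(z(t))$ first reaches $\delta$ at a time in $(0,T]$, at some point $z$. There its time derivative is nonnegative. By \eqref{eq:s4} and \eqref{eq:total}, the $q$-th derivative of $L(\pi_{z,v(z)}(t),\lambda(z))$ at $0$ is nonnegative. Moreover $\|z-\bar z\|\le\eps$ and, by \eqref{eq:s1}, $\|\nabla_xL(u_0,\lambda(z))\|=\|v(z)-d\|\le\eps$. Letting $\eps\searrow0$ completes the proof.
\end{proof}

\section{Conclusion}

We have shown that every local minimizer satisfies D-SAKKT2, a condition strictly stronger than $\tilde S$-SAKKT2. At KKT points it gives unscaled curvature information along the whole critical cone without any CQ, and this information has an analogue of every order. At other minimizers one direction is obtained, which is best possible for $C^2$ data.

We do not claim that the methods of~\cite{LYFY} generate D-SAKKT2 points. By Theorem~\ref{thm:eb}, checking the condition at the origin for a quadratic form on the nonnegative orthant amounts to checking copositivity, so an efficient general method should not be expected. For one given direction, however, the trajectory in Step~3 requires only convex subproblems, and its discretization is a natural topic for further study.

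\end{document}
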